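\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\innp}[1]{\langle #1\rangle}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cv}{\mathcal{V}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\best}{best}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{maintheorem}[lemma]{Main Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\title{A Short Proof of Local Acceleration for Conditional Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

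\begin{abstract}
The Locally Accelerated Conditional Gradients method of Diakonikolas, Carderera, and Pokutta minimizes a smooth strongly convex function over a polytope at an accelerated, dimension-independent rate after a finite burn-in. We give a short proof of this theorem, for the same algorithm and with the same constants. The proof follows a single number, the value of the algorithm's quadratic model at the minimizer. The excess of this number over the optimal value contracts between restarts \emph{even during the burn-in}. One recursion therefore covers the burn-in, the restarts, and the accelerated phase, with no duality gap and no separate analysis of the restarted method.
\end{abstract}

\section{Introduction}

Conditional gradient (CG) methods~\cite{FW} access a polytope $\cx$ through linear minimization, which is often far cheaper than projection. The price is a global linear rate that must deteriorate with the dimension~\cite{Jaggi,Lan}. Diakonikolas, Carderera, and Pokutta~\cite{DCP} showed that this price need only be paid for finitely many iterations. Their \emph{Locally Accelerated Conditional Gradients} (LaCG) method runs Away-Step Frank-Wolfe (AFW)~\cite{GM,LJ} alongside an accelerated method that works on convex hulls of AFW's active sets. Eventually all these hulls contain the minimizer $x^*$, and the accelerated rate sets in.

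The analysis in~\cite{DCP} is considerably longer than this description. It constructs lower bounds on the optimal value by the approximate duality gap technique~\cite{DO}, and uses them to analyze an extension of the $\mu$AGD+ method~\cite{CDO}. It then derives a second convergence result for the restarted method, and finally locates a restart from which that result can be applied. This leads us to ask:
\begin{center}
\emph{Can one recursion account for the entire run of LaCG?}
\end{center}
We show that it can.

\subsection{The Bound and Its Limits}\label{sec:limits}

Let $f$ be $L$-smooth and $\mu$-strongly convex. The main theorem of~\cite{DCP} (Main Theorem~3.3) states that the $k$th output of LaCG satisfies $f(x_k)-f(x^*)\le\epsilon$ whenever
\begin{equation}\label{eq:original}
k\ge\min\bigg\{\frac{8L}{\mu}\Big(\frac D\delta\Big)^2\log\frac{f(x_0)-f(x^*)}{\epsilon},\;
K_0+H+2\sqrt{\frac{2L}{\mu}}\log\frac{(L-\mu)r_0^2}{2\epsilon}\bigg\}.
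\end{equation}
Here $D$ is the diameter, $\delta$ the pyramidal width, and $r_0$ the critical radius (see Section~\ref{sec:afw}), and
\[
K_0=\frac{8L}{\mu}\Big(\frac D\delta\Big)^2\log\frac{2(f(x_0)-f(x^*))}{\mu r_0^2},
\qquad
H=2\sqrt{\frac{2L}{\mu}}\log\Big(\frac L\mu-1\Big).
\]

Two conventions are implicit in this statement. The waiting period $H$ is nonnegative, that is, $L\ge2\mu$. Also, $\delta$ and $r_0$ refer to the points that can enter an active set, so $x_0$ must be counted among them if it is not a vertex. Omitting either convention makes the statement false (Appendix~\ref{app:examples}). We prove~\eqref{eq:original} for all $L\ge2\mu$ and all starting points. The same proof covers $L<2\mu$, with $L-\mu$ replaced by $\mu$ and $H$ by $0$.

\subsection{Contributions and Related Work}

\paragraph{A Single Recursion.}
We write LaCG in terms of a quadratic model $m_k$ and follow the number $E_k=m_k(x^*)-f(x^*)$. The lower bounds of~\cite{DCP} require $x^*$ to lie in the working set, meaning the set onto which the accelerated method projects. The contraction of $E_k$ requires nothing of the working set and can be read off the update of $m_k$. We may therefore unroll it from the last restart \emph{before} the accelerated phase. This also handles a case not discussed in~\cite{DCP}, in which the final restart comes long before iteration $K_0$, at a point not known to be within $r_0$ of $x^*$.

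\paragraph{Acceleration by Majorization.}
To relate $E_k$ to the actual error, we use one pointwise inequality, Lemma~\ref{lem:major}. It mentions neither $x^*$ nor a working set, and it replaces the separate estimates for upper and lower bounds in~\cite{DCP}. Remark~\ref{rem:inexact} shows that it also yields the key lemma of that paper, including inexact projections.

\paragraph{Earlier Work.}
The algorithm, the critical radius, and the idea of giving up half of the rate to pay for restarts all come from~\cite{DCP}. The models $m_k$ are Nesterov's estimate functions~\cite{Nesterov}, a close relative of approximate duality gaps. Lemma~\ref{lem:major} isolates the standard computation behind the method of similar triangles~\cite{Tseng,GN}, and its algebraic ingredients also appear in~\cite{DCP}. Viewing acceleration through a contracted objective follows Doikov and Nesterov~\cite{DN}. Our contribution is the way these tools are carried across the burn-in and the restarts.

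LaCG is also presented in the monograph~\cite{Book}, but we know of no proof of~\eqref{eq:original} that differs from the original one. Later results concern other algorithms. They include a parameter-free variant, which assumes strict complementarity and loses logarithmic factors~\cite{CDLP}, accelerated Frank-Wolfe methods under complementarity conditions~\cite{Garber}, and generalized CG methods with a strongly convex regularizer~\cite{CX}. We use no result of~\cite{DCP}. Beyond elementary convexity, our only outside input is the pyramidal width inequality of~\cite{LJ}, which also underlies the AFW rate cited in the original proof.

\section{Preliminaries}\label{sec:prelim}

Let $\cx\subseteq\mathbb R^n$ be a polytope of Euclidean diameter $D$, and let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient on $\cx$, where $0<\mu\le L$. Let $x^*$ minimize $f$ over $\cx$, and write $h(x)=f(x)-f(x^*)$. Fix a starting point $x_0\in\cx\setminus\{x^*\}$. Convex hulls are denoted by $\co$, and $\best\{\cdots\}$ is a listed point with the smallest value of $f$. From now on,
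\[
\theta=\sqrt{\frac{\mu}{2L}},\qquad
\lambda=\max\Big\{\frac L\mu-1,\,1\Big\},\qquad
H=\frac2\theta\log\lambda .
\]
Recall that if $w$ minimizes a $\mu$-strongly convex function $m$ over a convex set, then every $u$ in that set satisfies
\begin{equation}\label{eq:growth}
m(u)\ge m(w)+\tfrac\mu2\|u-w\|^2 .
\end{equation}
In particular, $h(x)\ge\frac\mu2\|x-x^*\|^2$ on $\cx$.

\subsection{Away-Step Frank-Wolfe}\label{sec:afw}

Let $\cv$ consist of $x_0$ and the vertices of $\cx$. AFW stores its iterate $x$ as a convex combination, with positive weights $\alpha_v$, of an \emph{active set} $\cs\subseteq\cv$. In each step it finds a vertex $s$ minimizing $\innp{\nabla f(x),\cdot}$ over $\cx$ and a point $v$ maximizing it over $\cs$. Of the directions $s-x$ and $x-v$, it takes the one with the smaller inner product with $\nabla f(x)$, preferring the first in a tie. It then performs exact line search, over step sizes in $[0,1]$ or $[0,\alpha_v/(1-\alpha_v)]$ respectively, and discards points whose weight has become zero. We denote the iterates and active sets by $\tilde x_k$ and $\cs_k$, starting from $\tilde x_0=x_0$ and $\cs_0=\{x_0\}$.

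Let $\delta\in(0,D]$ be the pyramidal width of $\cv$~\cite{LJ}, and put $\rho=\frac{\mu\delta^2}{8LD^2}$. Note that $\rho\le\theta^2/4\le\min\{1/8,\,\theta/2\}$.

\begin{proposition}[Rate of AFW]\label{prop:afw}
For all $k\ge1$, we have $h(\tilde x_k)\le h(x_0)e^{-\rho(k+2)}$.
\end{proposition}

With $k$ in place of $k+2$, this is Theorem~1 of Lacoste-Julien and Jaggi~\cite{LJ}. The extra $2$ comes from the first step, which counts double, and serves only to absorb rounding. Appendix~\ref{app:afw} repeats their argument with this observation included.

As the \emph{critical radius} we allow any $r_0>0$ such that every hull $\co(\cs)$, $\cs\subseteq\cv$, at distance at most $r_0$ from $x^*$ contains $x^*$. Such a radius exists because the hulls are closed and finite in number. Set
\[
\epsilon_0=\frac{\mu r_0^2}{2},\qquad K_0=\frac1\rho\log\frac{h(x_0)}{\epsilon_0},
\]
which agrees with the value of $K_0$ in Section~\ref{sec:limits}.

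\begin{corollary}[Burn-in]\label{cor:burn}
If $\tilde x_1\ne x^*$, then $K_0>3$, and $x^*\in\co(\cs_j)$ for all $j\ge K_0-2$.
\end{corollary}
\begin{proof}
If $j\ge1$ and $x^*\notin\co(\cs_j)$, then $h(\tilde x_j)\ge\frac\mu2\|\tilde x_j-x^*\|^2>\epsilon_0$, so $j<K_0-2$ by Proposition~\ref{prop:afw}. This applies to $j=1$, because $\tilde x_1\neq x^*$ minimizes $f$ over a segment containing $\co(\cs_1)$.
\end{proof}

\subsection{Quadratic Models}

For $y\in\cx$ and $\sigma\in\{\mu,L\}$, let
\[
Q^\sigma_y(u)=f(y)+\innp{\nabla f(y),u-y}+\tfrac\sigma2\|u-y\|^2,
\]
so that $Q^\mu_y\le f\le Q^L_y$ on $\cx$. At $x^*$ the two models differ by $\frac{L-\mu}{2}\|x^*-y\|^2\le\lambda h(y)$. Hence
\begin{equation}\label{eq:models}
Q^\mu_y(x^*)-f(x^*)\le0,\qquad Q^L_y(x^*)-f(x^*)\le\lambda h(y).
\end{equation}

\section{Analysis of LaCG}

We first treat a single accelerated step, and then the full algorithm.

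\subsection{Warm-up: One Accelerated Step}

The following lemma bounds the contracted objective $u\mapsto f((1-\theta)x+\theta u)$ from \emph{above} in terms of a \emph{lower} model of $f$. This is possible because the contraction reduces the smoothness constant from $L$ to $L\theta^2=\mu/2$.

\begin{lemma}[Majorization]\label{lem:major}
Let $x,w\in\cx$ and $y=\frac{x+\theta w}{1+\theta}$. Then, for all $u\in\cx$,
\[
f\big((1-\theta)x+\theta u\big)\le(1-\theta)\Big(f(x)+\frac\mu4\|u-w\|^2\Big)+\theta\,Q^\mu_y(u).
\]
\end{lemma}
\begin{proof}
Let $d=(1-\theta)x+\theta u-y$. Since $x-y=\theta(y-w)$, we can write $d$ in two ways:
\[
d=(1-\theta)(x-y)+\theta(u-y)=\theta\big[(1-\theta)(u-w)+\theta(u-y)\big].
\]
Use the first expression with the convexity of $f$, and the second with the convexity of $\|\cdot\|^2$:
\begin{align*}
f(y)+\innp{\nabla f(y),d}&\le(1-\theta)f(x)+\theta\big(f(y)+\innp{\nabla f(y),u-y}\big),\\
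\tfrac L2\|d\|^2&\le(1-\theta)\tfrac\mu4\|u-w\|^2+\theta\,\tfrac\mu4\|u-y\|^2 .
\end{align*}
The left sides add up to $Q^L_y(y+d)\ge f(y+d)$, and the right sides to at most the claimed bound.
\end{proof}

\subsection{The Full Algorithm}

Algorithm~\ref{alg:lacg} states LaCG in terms of a model $m_k$. A restart sets $m_k$ to an upper model of $f$, and every iteration averages in a lower model. A restart overwrites $m_k$, $w_k$, and $\hat x_k$. Unless we say otherwise, these symbols denote the values at the end of the iteration. We count the initialization as a restart at iteration $0$. All points computed lie in $\cx$, and all models are $\mu$-strongly convex.

\begin{algorithm}[ht]
\caption{LaCG-AFW \cite[Algorithm 1]{DCP}, written in terms of its model}\label{alg:lacg}
\begin{algorithmic}[1]
\State $p_0=\hat x_0=w_0=x_0$,\quad $m_0=Q^L_{p_0}$,\quad $\cc_1=\co(\cs_0)$,\quad $c=0$,\quad flag down
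\For{$k=1,2,\dots$}
\State Obtain $\tilde x_k,\cs_k$ from $\tilde x_{k-1},\cs_{k-1}$ by one AFW step
\State $y_k=\frac{x_{k-1}+\theta w_{k-1}}{1+\theta}$,\quad $m_k=(1-\theta)m_{k-1}+\theta Q^\mu_{y_k}$\label{ln:model}
\State $w_k=\argmin_{u\in\cc_k}m_k(u)$,\quad $\hat x_k=(1-\theta)x_{k-1}+\theta w_k$\label{ln:step}
\If{the flag is up and $c\ge H$}\Comment{Restart}
\State $p_k=\best\{\tilde x_k,\hat x_k\}$,\quad $m_k=Q^L_{p_k}$,\quad $\cc_{k+1}=\co(\cs_k)$
\State $\hat x_k=w_k=\argmin_{u\in\cc_{k+1}}m_k(u)$,\quad $c=0$,\quad lower the flag
\Else
\State Raise the flag if $\cs_k\not\subseteq\cs_{k-1}$
\State $\cc_{k+1}=\cc_k$ if the flag is up, and $\cc_{k+1}=\co(\cs_k)$ otherwise
\EndIf
\State $x_k=\best\{\tilde x_k,\hat x_k,x_{k-1}\}$,\quad $c=c+1$
\EndFor
\end{algorithmic}
\end{algorithm}

Only the notation differs from~\cite{DCP}, where the model is stored as a vector $z_k$ and a weight $A_k$:
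\[
A_k\,m_k(u)=\frac{\mu A_k+L-\mu}{2}\|u\|^2-\innp{z_k,u}+\text{const}.
\]
Indeed, their restart $A_k=1$, $z_k=Lp_k-\nabla f(p_k)$ makes the right side $Q^L_{p_k}$, up to a constant. Their update $A_k=A_{k-1}+a_k$, $z_k=z_{k-1}+a_k(\mu y_k-\nabla f(y_k))$, where $a_k=\theta A_k$, adds $a_kQ^\mu_{y_k}$ to it, again up to a constant. So the iterates are identical.

The next lemma contains all that we need to know about the flag and the counter.

\begin{lemma}[Working sets]\label{lem:sets}
Restarts are at least $H$ iterations apart. Moreover, for all $k\ge1$:
\begin{enumerate}
\item[(a)] $\cc_{k+1}\subseteq\cc_k$ unless iteration $k$ is a restart;
\item[(b)] $\cc_k=\co(\cs_j)$ for some $j\ge k-H-2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The test $c\ge H$ enforces the spacing. An iteration $j$ ends either with the flag up and $\cc_{j+1}=\cc_j$, or with the flag down and $\cc_{j+1}=\co(\cs_j)$.

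(a) If iteration $k$ is not a restart and ends with the flag down, then it began with the flag down and $\cs_k\subseteq\cs_{k-1}$. So $\cc_{k+1}=\co(\cs_k)\subseteq\co(\cs_{k-1})=\cc_k$.

(b) Let $j<k$ be the last iteration that ends with the flag down, so that $\cc_k=\co(\cs_j)$. If $j<k-2$, then iteration $k-1$ began with the flag up and $c\ge k-2-j$, yet did not restart. Hence $k-2-j<H$.
\end{proof}

\begin{lemma}[Invariant]\label{lem:inv}
The inequality $f(\hat x_k)\le m_k(w_k)$ holds after every restart and after every execution of Line~\ref{ln:step}.
\end{lemma}
\begin{proof}
After a restart, $\hat x_k=w_k$ and $m_k=Q^L_{p_k}\ge f$. For Line~\ref{ln:step} we use induction, which gives $f(x_{k-1})\le f(\hat x_{k-1})\le m_{k-1}(w_{k-1})$. The point $w_{k-1}$ minimizes $m_{k-1}$ over $\cc_k$ if iteration $k-1$ was a restart, and over $\cc_{k-1}\supseteq\cc_k$ otherwise. As $w_k\in\cc_k$, inequality~\eqref{eq:growth} yields
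\[
f(x_{k-1})+\tfrac\mu4\|w_k-w_{k-1}\|^2\le m_{k-1}(w_k).
\]
Lemma~\ref{lem:major} with $(x,w,u)=(x_{k-1},w_{k-1},w_k)$ now gives
\[
f(\hat x_k)\le(1-\theta)m_{k-1}(w_k)+\theta Q^\mu_{y_k}(w_k)=m_k(w_k).\qedhere
\]
\end{proof}

We can now prove the theorem. For $L\ge2\mu$ we have $\lambda\mu=L-\mu$, and its hypothesis is exactly~\eqref{eq:original}.

\begin{maintheorem}[Convergence of LaCG]\label{thm:main}
Let $x_k$, $k\ge1$, be the outputs of Algorithm~\ref{alg:lacg}, and let $\epsilon>0$. Then $f(x_k)-f(x^*)\le\epsilon$ whenever
\[
k\ge\min\bigg\{\frac1\rho\log\frac{f(x_0)-f(x^*)}{\epsilon},\;K_0+H+\frac2\theta\log\frac{\lambda\mu r_0^2}{2\epsilon}\bigg\}.
\]
\end{maintheorem}

\begin{proof}
Let $T=K_0+H$ and $B(t)=\epsilon_0e^{\theta(T-t)/2}$. It suffices to show that
\[
h(x_k)\le h(x_0)e^{-\rho k}\qquad\text{and}\qquad h(x_k)\le\lambda B(k).
\]
The first bound follows from Proposition~\ref{prop:afw}, as $h(x_k)\le h(\tilde x_k)$. Since $\rho\le\theta/2$ and $K_0\le T$, we also have
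\begin{equation}\label{eq:early}
h(\tilde x_t)\le\epsilon_0e^{\rho(K_0-t)}\le B(t)\qquad\text{for }0\le t\le T,
\end{equation}
which gives the second bound for $k\le T$. So let $k>T$. We may assume $\tilde x_1\ne x^*$, since otherwise $x_k=x^*$.

By Corollary~\ref{cor:burn} and Lemma~\ref{lem:sets}(b), we have $T>0$, and $x^*\in\cc_t$ for all $t>T$. For such $t$, Lemma~\ref{lem:inv} gives
\begin{equation}\label{eq:late}
f(\hat x_t)\le m_t(w_t)\le m_t(x^*),
\end{equation}
both after Line~\ref{ln:step} and at the end of the iteration. Now put $E_t=m_t(x^*)-f(x^*)$. For all $t\ge0$,
\begin{equation}\label{eq:rec}
E_t\le
\begin{cases}
(1-\theta)E_{t-1}&\text{if $t$ is not a restart},\\
\lambda B(t)&\text{if $t$ is a restart and $t\le T$},\\
\lambda(1-\theta)E_{t-1}&\text{if $t$ is a restart and $t>T$}.
\end{cases}
\end{equation}
Indeed, by~\eqref{eq:models}, Line~\ref{ln:model} leaves $m_t(x^*)-f(x^*)\le(1-\theta)E_{t-1}$, and a restart leaves $E_t\le\lambda h(p_t)$. If $t\le T$, then $h(p_t)\le h(\tilde x_t)\le B(t)$ by~\eqref{eq:early}. If $t>T$, then $p_t$ is at least as good as the point $\hat x_t$ of Line~\ref{ln:step}, so $h(p_t)\le(1-\theta)E_{t-1}$ by~\eqref{eq:late}.

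Let $\tau\ge0$ be the last restart with $\tau\le T$, and let $R$ be the number of restarts in $(\tau,k]$. Their spacing gives $RH\le k-\tau$, so $\lambda^R=e^{\theta RH/2}\le e^{\theta(k-\tau)/2}$. Using~\eqref{eq:late} and unrolling~\eqref{eq:rec} back to $\tau$, we obtain
\[
h(x_k)\le h(\hat x_k)\le E_k\le\lambda^R(1-\theta)^{k-\tau}\,\lambda B(\tau)\le e^{-\theta(k-\tau)/2}\,\lambda B(\tau)=\lambda B(k).\qedhere
\]
\end{proof}

\begin{remark}[Inexact projections]\label{rem:inexact}
The main theorem assumes exact projections, here as in~\cite{DCP}. Lemma~3.2 of that paper also allows errors, for a run without restarts on nested sets $\cc_k\ni x^*$ that begins with $m_0=Q^L_{y_0}$ and $x_0=w_0$. Our argument recovers it. Suppose that $w_k\in\cc_k$ minimizes $m_k$ over $\cc_k$ up to an error $\eta_k$. Strong convexity at the midpoint of $u\in\cc_k$ and $w_k$ gives
\[
m_k(w_k)+\tfrac\mu4\|u-w_k\|^2\le m_k(u)+2\eta_k .
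\]
So Lemma~\ref{lem:inv} still holds if $m_{k-1}$ is replaced by $m_{k-1}+2\eta_{k-1}$ in Line~\ref{ln:model}, which changes no iterate. Then $E_k\le(1-\theta)(E_{k-1}+2\eta_{k-1})$ and $h(x_k)\le E_k+\eta_k$, whence
\[
h(x_k)\le(1-\theta)^k\,\frac{L-\mu}{2}\|x^*-y_0\|^2+2\sum_{i=0}^{k-1}(1-\theta)^{k-i}\eta_i+\eta_k .
\]
This is the bound of that lemma, whose errors are $\epsilon^m_i=A_i\eta_i$ with $A_i=(1-\theta)^{-i}$.
\end{remark}

\begin{remark}[Other CG methods]
Suppose AFW is replaced by any method that maintains $\tilde x_k\in\co(\cs_k)$, $\cs_k\subseteq\cv$, and satisfies $h(\tilde x_k)\le h(x_0)e^{-\rho k}$ for some $0<\rho\le\theta/2$. Define $K_0$ using this $\rho$. Then $x^*\in\co(\cs_j)$ for all $j\ge K_0$, and $K_0>0$ because $x^*\notin\co(\cs_0)$. The proof goes through with $T=K_0+H+2$, at a cost of two more iterations in the second bound.
\end{remark}

\section{Discussion}

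The convergence of LaCG reduces to the recursion~\eqref{eq:rec}, which also explains each term of the bound. AFW needs $K_0$ iterations to capture $x^*$, and the working set lags behind by about $H$. A restart costs at most a factor $\lambda$, because it resets the curvature of the model to $L$. The restart at $\tau$ puts this factor inside the logarithm, and the later ones halve the rate. It would be interesting to know whether the parameter-free method of~\cite{CDLP}, whose restarts are triggered by observed progress, admits an equally short analysis.

\appendix

\section{Omitted Proof from Section~\ref{sec:prelim}}\label{app:afw}

We use the pyramidal width inequality~\cite[Theorem~3]{LJ}. It states that if $x\ne x^*$ has active set $\cs\subseteq\cv$, and $s,v$ are as in Section~\ref{sec:afw}, then
\begin{equation}\label{eq:width}
\innp{\nabla f(x),v-s}\ge\delta\,\frac{\innp{\nabla f(x),x-x^*}}{\|x-x^*\|}.
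\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:afw}]
AFW never increases $f$, so we may assume that it has not reached $x^*$ by iteration $k$. Consider a step from $x$ in direction $d$, and let $g=-\innp{\nabla f(x),d}$. Then $g\ge\innp{\nabla f(x),x-s}\ge h(x)$. By strong convexity,
\[
\innp{\nabla f(x),x-x^*}\ge h(x)+\tfrac\mu2\|x-x^*\|^2\ge\sqrt{2\mu h(x)}\,\|x-x^*\|.
\]
The two candidate directions sum to $s-v$, so~\eqref{eq:width} gives $g\ge\frac\delta2\sqrt{2\mu h(x)}$. In the first step $v=x$, and this improves to $g\ge\delta\sqrt{2\mu h(x)}$.

At step size $\gamma$, the slope of $f$ along $d$ is at most $-g+\gamma LD^2$. It is therefore negative for $\gamma<\bar\gamma=\min\{1,g/(LD^2)\}$. If $\bar\gamma$ exceeds the largest allowed step size, then $d=x-v$ and the line search goes to the end of its range, which removes $v$ from the active set. Otherwise call the step \emph{good}. A good step decreases $f$ by at least
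\[
\frac{\bar\gamma g}{2}=\min\Big\{\frac g2,\,\frac{g^2}{2LD^2}\Big\}\ge\min\Big\{\frac12,\,2\rho\Big\}h(x)=2\rho\,h(x).
\]
The first step is good, and decreases $f$ by at least $\min\{\frac12,8\rho\}h(x_0)\ge4\rho\,h(x_0)$.

A good step adds at most one point to the active set, and any other step shrinks it. The active set starts with one point and is never empty, so $N\ge k/2$ of the first $k$ steps are good. Thus $h(\tilde x_k)\le h(x_0)e^{-2\rho(N+1)}\le h(x_0)e^{-\rho(k+2)}$.
\end{proof}

\section{Examples for Section~\ref{sec:limits}}\label{app:examples}

These examples are not used in the proof. Let $\cx$ be the probability simplex in $\mathbb R^3$, $f(x)=\frac12\|x\|^2$, and $\mu=1$. Then $x^*=(\frac13,\frac13,\frac13)$ and $h(x)=\frac12\|x-x^*\|^2$. Since $\cc_1=\{x_0\}$, the first output of LaCG is $x_1=\tilde x_1$. In both examples the second term of~\eqref{eq:original} tends to $-\infty$ while $h(x_1)>\epsilon$, so the literal statement fails at $k=1$.

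\paragraph{Negative $H$.}
Start at a vertex, so that $x_1$ is the midpoint of an edge and $h(x_1)=\frac1{12}$. Take $\epsilon=\frac1{13}$ and let the smoothness parameter $L$ decrease to $1$. Then $K_0$ stays bounded, while $\log(L/\mu-1)$ and $\log(L-\mu)$ tend to $-\infty$.

\paragraph{A Starting Point That Is Not Counted.}
Let $L=2$, and compute $\delta$ and $r_0$ from the three vertices alone. Start at $x_0=x^*+t(1,0,-1)$ with $t\downarrow0$, so that $h(x_0)=t^2$. The first step moves toward $(0,0,1)$, at an angle to $x^*-x_0$ that tends to $\pi/6$. Hence $h(x_1)\ge(\frac14+o(1))t^2$. For $\epsilon=t^2/8$, the second term of~\eqref{eq:original} equals $(\rho^{-1}-4)\log(t^2)+O(1)$, and $\rho^{-1}\ge16$.

\end{document}
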